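\documentclass[12pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}
\def\BB{\mathbb B}\def\WW{\mathbb W}\def\GG{\mathbb G}\def\LL{\mathbb L}
\def\F{\mathcal F}\def\up{\underline\pi}

\begin{document}
\title{Likelihood inference for adjacent-category autoregressions with a unit feedback root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
The maximum likelihood estimator of the adjacent-category autoregressive model is known to be consistent and asymptotically Gaussian when all feedback coefficients stay in a compact subset of $(-1,1)$. We extend the theory to $[-1,1]$ by estimating the initial value of the latent process along with the parameters. Strong consistency holds for every identifiable stationary ergodic solution, with only a logarithmic moment on the covariates. For Markov covariates and one coefficient equal to $\pm1$, the signs of two drift constants decide, outside a critical case, whether the model is stationary or admits no consistent estimator. In the stationary case we find the limit law of the global estimator. It is still Gaussian at rate $\sqrt n$, with a singular covariance. The unit coefficient and the direction of the regression coefficients converge at rate $n$, and at the root $+1$ one more combination converges at rate $n^{3/2}$. We also give a consistent unit root test whose level is guaranteed in finite samples.

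\section{Introduction}

Ordinal series such as yearly defoliation classes can be very persistent. The adjacent-category autoregressive (\emph{ACAR}) model of Osse, Debaly, Marchand and Montoro Girona (2023) describes this persistence by feedback coefficients $\beta_1,\dots,\beta_K$. Their Proposition 2 states that the conditional maximum likelihood estimator is consistent if the covariates have a first moment, and asymptotically Gaussian if they have a second moment and the information matrix is invertible. It requires $\max_k|\beta_k|<1$ throughout a compact parameter set. The authors discard fits that reach the limits of this set, and they leave open how to test the condition.

Related work on categorical series uses the same restriction. Fokianos and Truquet (2019), Truquet (2020), Doukhan, Neumann and Truquet (2023) and Debaly and Truquet (2023) obtain ergodicity or likelihood theory for contracting latent recursions. Debaly and Zotsa-Ngoufack (2026) prove Berry--Esseen bounds for models without latent feedback. Bykhovskaya and Meddahi (2026) construct stationary logit autoregressions for any feedback coefficient, but allow the probabilities to equal $0$ or $1$. Lu and Zhu (2026) study a stationary unit root in a count model, working with a stationary filter. In Park and Phillips (2000) the unit root is in the covariates of a binary choice model.

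The closest problem is the moving average unit root, where the filter also keeps its initial value forever. Sargan and Bhargava (1983) found the rate $n$ for that problem, and Davis and Dunsmuir (1996) found the limit law. We take the idea of estimating the initial value from Breidt et al.\ (2006) and Davis and Song (2011). Those papers concern linear processes.

\paragraph{Our contribution}
Proposition \ref{p2} allows the closed cube of feedback coefficients, weakens the moment needed for consistency, and removes the assumption that the information is invertible. Our main result, Proposition \ref{p3}, gives the limit law at a unit root. To our knowledge it is the first such law for a categorical model with latent feedback. It concerns the global maximizer of a likelihood that is not concave and whose local limit is not quadratic. Proposition \ref{p1} shows that the drift condition is sharp up to the case of equality, and Proposition \ref{p4} provides the test. Proofs are in the Appendix.

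\section{Materials and methods}

\paragraph{Notations and conventions}
We write $|\cdot|$ for the Euclidean norm, $\iota=(1,\dots,1)^\top$, and $\iota_j$ for the $j$th basis vector. The constant $C>0$ may change between occurrences. Integrals in time without limits are over $[0,1]$. ``Eventually'' means almost surely for all large $n$.

\subsection{General formulation}

Let $Y_t\in\{0,\dots,K\}$ be the response and $X_t\in\R^P$ the covariates. Put $\overline Y_t=(\mathbf 1\{Y_t=k\})_{1\le k\le K}$, and form the column vectors $R_t=(X_t,\overline Y_t)$ and $\lambda=(\gamma,\alpha)$ in $\R^{q}$, $q=P+K$. A \emph{solution} of the ACAR model is a process $Z_t=(X_t,Y_t,\eta_t)$, with $\eta_t\in\R^K$ and natural filtration $(\F_t)$, such that
\begin{align}
&\P(Y_t=y\mid\F_{t-1})=\pi_y(\eta_t):=\exp\{\eta_t^\top\mathsf T(y)-\psi(\eta_t)\},\label{m1}\\
&\eta_t=\omega+(\lambda^\top R_{t-1})\iota+B\eta_{t-1},\qquad B=\mathrm{diag}(\beta_1,\dots,\beta_K).\label{m2}
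\end{align}
Here $\mathsf T(y)=(\mathbf 1\{y\ge k\})_{1\le k\le K}$ and $\psi$ is the normalizing function, so that $\eta_k=\log(\pi_k/\pi_{k-1})$. The parameter is $\theta=(\omega,\lambda,\beta)$. The next two assumptions are used only in Propositions \ref{p1} and \ref{p3}.

\begin{description}
\item[UR] For one index $j$, $\beta_j=\sigma\in\{-1,1\}$. Moreover $|\beta_k|<1$ for $k\ne j$, and $\gamma\ne0$.
\item[COV] Given $\F_{t-1}$, $X_t$ is independent of $Y_t$ and has density $\mathsf p(X_{t-1},\cdot)$, where $\mathsf p$ is continuous and positive. For some norm $\|\cdot\|$ and some $\varrho\in[0,1)$, the variable $\xi_t=(\|X_t\|-\varrho\|X_{t-1}\|)^+$ satisfies $\sup_x\E(\xi_t^5\mid X_{t-1}=x)<\infty$.
\end{description}
Assumption COV covers i.i.d.\ and stable VAR(1) covariates whose innovations have a positive continuous density and five moments.

Under UR, define the \emph{forced model} of sign $\varsigma\in\{+1,-1\}$ as follows. For $t\ge1$, draw $Y_t$ from \eqref{m1} conditioned on $\{Y_t\ge j\}$ if $\varsigma\sigma^t=1$, and on $\{Y_t<j\}$ otherwise. This is how the model behaves when $\varsigma\eta_{j,0}$ is very large. Its outward drift is
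\[
d_\varsigma=\lim_{t\to\infty}\varsigma\sigma^t\eta_{j,t}/t .
\]

\begin{prop}\label{p1}
Assume UR and COV. The limits $d_+$ and $d_-$ exist almost surely, are nonrandom, and do not depend on the initial state.
\begin{enumerate}
\item If $\max(d_+,d_-)<0$, there is a stationary solution, unique in law. It is absolutely regular with summable coefficients, and $\E|X_0|^4+\E|\eta_0|^4<\infty$.
\item If $\max(d_+,d_-)>0$, there is no stationary solution. For the process started at any fixed state, no estimator of $\omega_j$ is consistent on a neighbourhood of its true value, even if all other parameters are known.
\end{enumerate}
\end{prop}

\paragraph{Explicit conditions}
Set $\alpha_0=0$, and let $\bar x$ be the stationary mean of the covariates. Summing \eqref{m2} in the forced models shows that $\max(d_+,d_-)<0$ in each of the following cases:
\begin{align}
\sigma=1:&\quad \max_{y\ge j}\alpha_y<-\omega_j-\gamma^\top\bar x<\min_{y<j}\alpha_y,\label{ex1}\\
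\sigma=-1:&\quad \max_{y<j}\alpha_y<\min_{y\ge j}\alpha_y.\label{ex2}
\end{align}
For $K=1$ these inequalities are equivalent to $\max(d_+,d_-)<0$.

\subsection{Statistical inference}

We observe $(X_t,Y_t)_{0\le t\le n}$. The true value $\theta_0=(\omega^0,\lambda^0,\beta^0)$ belongs to a compact subset $\Theta$ of $\mathcal S=\R^{2K+P}\times[-1,1]^K$. We call $\theta_0$ \emph{inner} if $\Theta$ is a neighbourhood of $\theta_0$ in $\mathcal S$. An inner point may have unit roots.

Let $\eta_t(\theta,c)$ follow \eqref{m2} from $\eta_0(\theta,c)=c$, and let $(\hat\theta_n,\hat c_n)$ be any measurable maximizer of
\[
\ell_n(\theta,c)=\sum_{t=1}^n\log\pi_{Y_t}(\eta_t(\theta,c))\quad\text{over }\Theta\times\mathcal C_n,\qquad\mathcal C_n=[-\log n,\log n]^K .
\]
Write $\Delta\theta=\theta-\theta_0$, and similarly for its components. Define a matrix $H_t$ by
\[
H_t\Delta\theta=\Delta\omega+(\Delta\lambda^\top R_t)\iota+\mathrm{diag}(\eta_t)\Delta\beta,
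\]
and put $e_t=\mathsf T(Y_t)-\nabla\psi(\eta_t)$ and $V_t=\nabla^2\psi(\eta_t)$. The $e_t$ are bounded martingale differences with positive definite conditional covariance $V_t$.

\begin{description}
\item[ID] If $\theta\in\Theta$ and $H_0\Delta\theta=0$ a.s., then $\theta=\theta_0$.
\end{description}
When $\Theta$ contains no unit root, ID is equivalent to the identifiability assumption of Osse et al.\ (2023). It follows from COV when $\lambda^0\neq0$. Both facts are checked in the Appendix.

\begin{prop}\label{p2}
Let the data come from a stationary ergodic solution that satisfies ID and $\E\log^+|X_0|<\infty$. Any number of unit roots is allowed.
\begin{enumerate}
\item $\hat\theta_n\to\theta_0$ a.s.
\item If $\theta_0$ is inner and $\E|X_0|^r<\infty$ for some $r>0$, then $|\hat\theta_n-\theta_0|=O(\sqrt{\log n/n})$ a.s.
\item If $\theta_0$ is inner, $\max_k|\beta^0_k|<1$ and $\E|X_0|^2<\infty$, put $\dot\eta_t=\sum_{i\ge0}\mathrm{diag}(\beta^0)^iH_{t-1-i}$. Then $J=\E\,\dot\eta_0^\top V_0\dot\eta_0$ is invertible and $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,J^{-1})$.
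\end{enumerate}
If $\max_k|\beta_k^0|<1$, these statements also hold when $c$ is fixed instead of estimated.
\end{prop}

\paragraph{Coordinates at a unit root}
Suppose that $\theta_0$ satisfies UR. As in Sims, Stock and Watson (1990), we separate directions that have different rates. Let the columns of $\Pi$ be an orthonormal basis of $(\lambda^0)^\perp$, and write $\lambda=(1+s)\lambda^0+\Pi\zeta$. Set
\begin{align*}
&\bar v=\E(\Pi^\top R_0,\eta_{j,0}),\qquad v_t=(\Pi^\top R_t,\eta_{j,t})-\bar v\in\R^q,\qquad\rho=\sigma\beta_j,\\
&b=\big(\sigma\zeta,\,-(1+s)(1-\rho)\big)\in\R^q,\qquad\omega'=\omega_j-(1+s)\omega_j^0+\sigma b^\top\bar v .
\end{align*}
Put $(a,\mu)=(\omega',0)$ if $\sigma=1$, and $(a,\mu)=(0,\omega'/(1-\beta_j))$ if $\sigma=-1$. Put $f_0=c_j-(1+s)\eta_{j,0}-\mu$. Let $g$ consist of $s$, the pairs $(\Delta\omega_k,\Delta\beta_k)_{k\ne j}$ and, if $\sigma=-1$, $\mu$. Then $(g,f_0,a,b)$ are coordinates for $(\theta,c_j)$ when $\theta$ is near $\theta_0$.

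Define a matrix $A_t$ by $(A_tg)_j=s\eta_{j,t}+\mu$ and
\[
(A_tg)_k=\sum_{i\ge0}(\beta_k^0)^i\big(\Delta\omega_k+s\lambda^{0\top}R_{t-1-i}+\Delta\beta_k\,\eta_{k,t-1-i}\big),\qquad k\ne j .
\]
Let $J_1=\E A_0^\top V_0A_0$, $\chi=\frac{1+\sigma}2\E A_0^\top V_0\iota_j$ and $\nu=\E\,\iota_j^\top V_0\iota_j$. Lemma \ref{l4} shows that
\begin{equation}\label{fclt}
n^{-1/2}\sum_{t\le nu}\big(A_t^\top e_t,\ \sigma^te_{j,t},\ \sigma^tv_t\big)\Rightarrow(\GG(u),\BB(u),\WW(u)),
\end{equation}
a Brownian motion with possibly correlated components.

Let $\mathcal H$ be the set of $h=(\mathsf g,\mathsf x,\mathsf y,\mathsf z)$, with the dimensions of $(g,f_0,a,b)$, such that $\kappa:=-\mathsf z_q\ge0$, and $\mathsf y=0$ if $\sigma=-1$. For $h\in\mathcal H$ put
\begin{align*}
&F_h(u)=\mathsf xe^{-\kappa u}+\int_0^ue^{-\kappa(u-r)}\{\mathsf y\,dr+\mathsf z^\top d\WW(r)\},\\
&\LL(h)=\mathsf g^\top\GG(1)+\int F_h\,d\BB-\frac12\Big(\mathsf g^\top J_1\mathsf g+2\mathsf g^\top\chi\int F_h\,du+\nu\int F_h^2\,du\Big),
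\end{align*}
where $\int F_h\,d\BB$ is the It\^o integral, taken continuous in $h$.

\begin{prop}[Main result]\label{p3}
Assume COV. Let $\theta_0$ be inner and satisfy UR and $\max(d_+,d_-)<0$, and let the data come from the stationary solution.
\begin{enumerate}
\item Almost surely $\LL$ has a unique maximizer $h^*$ on $\mathcal H$, and
\[
\big(\sqrt n\,\hat g,\ \sqrt n\,\hat f_0,\ n^{3/2}\hat a,\ n\hat b\big)\Rightarrow h^* .
\]
In particular $n(1-|\hat\beta_j|)\Rightarrow\kappa^*$, and the angle between $\hat\lambda$ and $\lambda^0$ is $O_\P(1/n)$. Moreover $\P(\kappa^*>0)>0$, so the rate of $\hat\beta_j$ is exact.
\item $\sqrt n\,\hat g\Rightarrow\mathcal N\big(0,(J_1-\chi\chi^\top/\nu)^{-1}\big)$. Hence $\sqrt n(\hat\theta_n-\theta_0)$ has a centred Gaussian limit, of rank $2K-1$ if $\sigma=1$ and $2K$ if $\sigma=-1$.
\item $\max\ell_n-\max_{\beta_j=\sigma}\ell_n\Rightarrow\max_{\mathcal H}\LL-\max_{\kappa=0}\LL$.
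\end{enumerate}
\end{prop}

\subsection{A test of the stability condition}

The last limit depends on nuisance parameters, and a unit root does not always give a stationary process. We therefore use the universal inference construction of Wasserman, Ramdas and Balakrishnan (2020). Let $\Theta_1=\{\theta\in\Theta:\max_k|\beta_k|=1\}$ be nonempty. Fix $M_0>0$ such that the box $\mathcal B_n=[-M_0,M_0]^{2K+P}\times[-1,1]^K\times\mathcal C_n$ contains $\Theta\times\mathcal C_n$, and let $\mathsf m_n$ be the uniform law on $\mathcal B_n$. We reject $H_0:\theta_0\in\Theta_1$ at level $\epsilon$ if
\[
\int_{\mathcal B_n}e^{\ell_n}\,d\mathsf m_n\ge\epsilon^{-1}\max_{\Theta_1\times\mathcal C_n}e^{\ell_n}.
\]

\begin{prop}\label{p4}
For every $n\ge2$ and every solution with $\theta_0\in\Theta_1$, stationary or not, the rejection probability is at most $\epsilon+\P(\eta_0\notin\mathcal C_n)$. If $\theta_0\notin\Theta_1$ and the assumptions of Proposition \ref{p2}(1) hold, the test eventually rejects.
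\end{prop}

\section{Discussion and perspectives}

A fit with $|\hat\beta_j|=1$ is compatible with a stationary, well specified model. The Matawinie fit of Osse et al.\ (2023) illustrates the relevance of this regime. It has $n=72$ and $\hat\beta_2=-0.985$, so $n(1-|\hat\beta_2|)\approx1.1$, and its coefficients $\hat\alpha\approx(3.2,25.2,27.1)$ satisfy \eqref{ex2} with $j=2$. We have not refitted these data.

Several cases remain open. With two or more unit roots, or with covariates outside COV, we prove consistency and a rate for stationary ergodic solutions, but no limit law at a unit root. We do not treat estimation in the critical case $\max(d_+,d_-)=0$, and coefficients with $|\beta_k|>1$ lie outside our parameter space.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Breidt, F.J., Davis, R.A., Hsu, N.-J. and Rosenblatt, M. (2006). Pile-up probabilities for the Laplace likelihood estimator of a non-invertible first order moving average. arXiv:math/0702762.

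Bykhovskaya, A. and Meddahi, N. (2026). Generalized autoregressive multivariate models: from binary to Poisson. arXiv:2604.14394.

Davis, R.A. and Dunsmuir, W.T.M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. \emph{Econometric Theory} 12.

Davis, R.A. and Song, L. (2011). Unit roots in moving averages beyond first order. \emph{Ann. Statist.} 39.

Debaly, Z.M. and Truquet, L. (2023). Multivariate time series models for mixed data. \emph{Bernoulli} 29.

Debaly, Z.M. and Zotsa-Ngoufack, A.B. (2026). Uniform Gaussian approximation for the quasi-likelihood estimator for a weakly dependent nonlinear time series models. arXiv:2609.04613.

Doukhan, P., Neumann, M.H. and Truquet, L. (2023). Stationarity and ergodic properties for some observation-driven models in random environments. \emph{Ann. Appl. Probab.} 33.

Fayolle, G., Malyshev, V.A. and Menshikov, M.V. (1995). \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press.

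Fokianos, K. and Truquet, L. (2019). On categorical time series models with covariates. \emph{Stochastic Process. Appl.} 129.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18.

Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Meyn, S.P. and Tweedie, R.L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.

Osse, O.J.F., Debaly, Z.M., Marchand, P. and Montoro Girona, M. (2023). Adjacent-category models for ordinal time series and their application to climate-dependent spruce budworm defoliation dynamics. arXiv:2309.04688.

Park, J.Y. and Phillips, P.C.B. (2000). Nonstationary binary choice. \emph{Econometrica} 68.

Sargan, J.D. and Bhargava, A. (1983). Maximum likelihood estimation of regression models with first order moving average errors when the root lies on the unit circle. \emph{Econometrica} 51.

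Sims, C.A., Stock, J.H. and Watson, M.W. (1990). Inference in linear time series models with some unit roots. \emph{Econometrica} 58.

Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. \emph{Bernoulli} 26.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.\par}

\section*{Appendix}

\subsection*{Proof of Proposition \ref{p1}}

We use the following facts from Meyn and Tweedie (1993, Theorems 11.3.4, 14.0.1 and 17.0.1). Let $\mathsf P$ be an irreducible aperiodic kernel. Suppose that $\mathsf{PV}\le\mathsf V-\mathsf f+C\mathbf 1_{\mathcal K}$ for a finite function $\mathsf V\ge0$, a function $\mathsf f\ge1$ and a small set $\mathcal K$. Then the chain is positive Harris recurrent, its invariant law $\varpi$ integrates $\mathsf f$, and the strong law holds from every initial state. If also $\varpi(\mathsf V)<\infty$, then
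\begin{equation}\label{mt}
\sum_{t\ge0}\sup_{|k|\le\mathsf f}|\mathsf P^tk(z)-\varpi(k)|\le C(1+\mathsf V(z)).
\end{equation}
Our use of forced models follows the method of induced chains (Fayolle, Malyshev and Menshikov, 1995).

\paragraph{Small sets}
Let $\mathcal A$ be the affine space of $\eta$ such that $\eta_k-\omega_k/(1-\beta_k)=\eta_l-\omega_l/(1-\beta_l)$ whenever $k\ne l$ and $\beta_k=\beta_l$. The difference of the two sides is multiplied by $\beta_k$ at each step. Thus $\mathcal A$ is invariant and carries every stationary solution. By the Vandermonde formula its direction space is spanned by $\iota,B\iota,\dots,B^{K-1}\iota$.

Regard $Z_t$ as a Markov chain with $\eta_t\in\mathcal A$ and kernel $\mathsf P$. Given $Z_0=z$, the state $Z_T$ is a function of the \emph{inputs} $(X_t,Y_t)_{1\le t\le T}$. Their density is positive and jointly continuous in $z$ and the inputs.

Fix a state $z_*$ and $T\ge K+1$. Adding $u_t\gamma/|\gamma|^2$ to $X_t$, $1\le t\le K$, adds $\sum_tu_tB^{K-t}\iota$ to $\eta_{K+1}$. So we can choose $u_t$, continuous in $z$, such that the shifted inputs from $z$ give the same $Z_T$ as the unshifted inputs from $z_*$. Comparing densities gives
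\[
\mathsf P^T(z,\cdot)\ge\epsilon(z)\,\P_{z_*}\big(Z_T\in\cdot\,,\ \max_{1\le t\le T}|X_t|\le1\big),
\]
where $\epsilon$ is bounded away from zero on compact sets. Hence the chain is irreducible and aperiodic, and compact sets are small.

\paragraph{Forced models}
Put $N^\circ(z)=A\|x\|+\sum_{k\ne j}|\eta_k|$. For large $A$ there is $\varrho_1<1$ such that, in the original and forced models,
\begin{equation}\label{contr}
N^\circ(Z_{t+1})\le\varrho_1N^\circ(Z_t)+C(1+\xi_{t+1}),\qquad|\sigma\eta_{j,t+1}-\eta_{j,t}|\le C(1+N^\circ(Z_t)).
\end{equation}
In a forced model the law of $Y_t$ does not involve $\eta_{j,t}$. After deleting that coordinate, $Z_{2t}$ is a homogeneous chain to which the small set argument applies. By \eqref{contr}, the bound \eqref{mt} holds for it with $\mathsf f=1+N^\circ$ and $\mathsf V=C\mathsf f$.

The two-step increments of $\varsigma\sigma^t\eta_{j,t}$ have bounded second moments. Their conditional mean is a function of the reduced chain, bounded by $C\mathsf f$. The strong laws for chains and martingales give the existence of $d_\varsigma$, and \eqref{mt} gives, for even $T$,
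\begin{equation}\label{forced}
\E_z^\varsigma\{\varsigma(\eta_{j,T}-\eta_{j,0})\}\le Td_\varsigma+C(1+N^\circ(z)).
\end{equation}
The limit is the same for initial states outside $\mathcal A$. Indeed, log-probabilities are Lipschitz in $\eta$, and a change in $(\eta_{k,0})_{k\ne j}$ decays geometrically along a given path of $(X,Y)$. The two laws of that path are therefore equivalent.

\paragraph{Part 1}
Put $N=|\eta_j|+A'N^\circ$. By \eqref{contr} and \eqref{forced}, for large $A'$ there is $C'$, independent of the even integer $T$, such that
\begin{align}
&N(Z_T)-N(z)\le-N^\circ(z)+C'\textstyle\sum_{t=1}^T(1+\xi_t),\label{dr1}\\
&\E_z^\varsigma\{\varsigma(\eta_{j,T}-\eta_{j,0})+A'(N^\circ(Z_T)-N^\circ(z))\}\le Td_\varsigma+C'.\label{dr2}
\end{align}
Fix $T$ with $Td_\pm+C'\le-2$. We claim that, when $N(z)$ is large, $N(Z_T)\le N(z)+\Upsilon$ with $\E_z\Upsilon\le-1$ and $\E_z|\Upsilon|^5\le C$.

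For $N^\circ(z)>M$, with $M$ large, this follows from \eqref{dr1} with $N^\circ(z)$ replaced by $M$. For $N^\circ(z)\le M$, take $\Upsilon=N(Z_T)-N(z)$, which is bounded in $L^5$. As $\varsigma\eta_{j,0}\to\infty$, the law of the first $T$ inputs approaches the forced law in total variation, uniformly in such $z$. Also $|\eta_{j,T}|=\varsigma\eta_{j,T}$ with probability tending to one. So \eqref{dr2} proves the claim.

Expanding $(N+\Upsilon)^p$ gives $\mathsf P^TN^p\le N^p-N^{p-1}+C$ for $p=2$ and $p=5$. The drift condition therefore holds with $\mathsf f=1+N^{p-1}$ and $\mathsf V=2\sum_{i<T}\mathsf P^iN^p\le C(1+N^p)$. Taking $p=5$ gives a unique invariant law with $\varpi(N^4)<\infty$. Taking $p=2$ then gives
\begin{equation}\label{mix}
\sum_{t\ge0}\sup_{|k|\le1+N}|\mathsf P^tk(z)-\varpi(k)|\le C(1+N(z)^2)\in L^2(\varpi).
\end{equation}
Integrating in $z$ proves the mixing assertion.

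\paragraph{Part 2}
Let $d_\varsigma>0$, and let $\P^\varsigma$ be the forced law of the observations. Under $\P^\varsigma$ we have $\varsigma\sigma^t\eta_{j,t}\sim d_\varsigma t$. The other coordinates are $o(t)$ by \eqref{contr} and the Borel--Cantelli lemma. Let $\mathsf q_t$ be the probability that \eqref{m1} gives to the side prescribed at time $t$. Then $1-\mathsf q_t$ decays exponentially, so $\prod_t\mathsf q_t>0$ $\P^\varsigma$-a.s. For every event $E$,
\[
\P_\theta(E)\ge\E^\varsigma\Big(\mathbf 1_E\prod_{t\ge1}\mathsf q_t\Big),\qquad\text{so that}\qquad\P^\varsigma\ll\P_\theta .
\]
Thus $|\eta_{j,t}|\to\infty$ with positive probability from every state, which excludes stationarity.

The law $\P^\varsigma$ does not depend on $\omega_j$, and $d_\varsigma$ is continuous in $\omega_j$. An estimator consistent at two nearby values of $\omega_j$ would converge to both in $\P^\varsigma$-probability, which is impossible.\qed

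\subsection*{Condition for identifiability}

If a sequence $\eta_t'$ follows \eqref{m2} with parameter $\theta$, then $\delta_t=\eta'_t-\eta_t$ satisfies
\begin{equation}\label{diff}
\delta_{t+1}-\mathrm{diag}(\beta)\delta_t=H_t\Delta\theta .
\end{equation}
When $\theta$ has no unit root and $\eta'$ is its stationary filter, it follows that $\delta\equiv0$ if and only if $H_0\Delta\theta=0$ a.s. This is the announced equivalence.

Now assume COV, and suppose that $\lambda'^\top R_0$ is $\F_{-1}$-measurable for some $\lambda'=(\gamma',\alpha')$. Then $\gamma'=0$, because $X_0$ has a density given $\F_{-1}$ and $Y_0$. Next $\alpha'=0$, because every category has positive conditional probability. Applied to $\lambda^0\ne0$, this shows that no $\eta_{k,t}$ is constant. Applied to $H_0\Delta\theta=0$, it gives $\Delta\lambda=0$, and then $\Delta\omega_k=\Delta\beta_k=0$ for all $k$.

\subsection*{Proof of Proposition \ref{p2}}

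Put $\varphi(x)=\min(|x|^2,1)$, so that $\varphi(x+y)\le2\varphi(x)+2\varphi(y)$. Put $\up_t=\min_y\pi_y(\eta_t)$. For a sequence $\delta$, let $D_n(\delta)=\sum_{t=1}^n\up_t\varphi(\delta_t)$.

Let $\mathsf h_t^2=1-\sum_y\{\pi_y(\eta_t)\pi_y(\eta_t+\delta_t)\}^{1/2}$. With $r_y=\log\{\pi_y(\eta_t+\delta_t)/\pi_y(\eta_t)\}$, we have $2\mathsf h_t^2=\sum_y\pi_y(\eta_t)(1-e^{r_y/2})^2$ and $\delta_{k,t}=r_k-r_{k-1}$. Since the Kullback--Leibler divergence dominates $2\mathsf h_t^2$,
\begin{equation}\label{kl}
\mathsf K_t(\delta_t):=\psi(\eta_t+\delta_t)-\psi(\eta_t)-\delta_t^\top\nabla\psi(\eta_t)\ge2\mathsf h_t^2\ge C^{-1}\up_t\varphi(\delta_t).
\end{equation}
The log-likelihood ratio with respect to the true probabilities is
\[
L_n(\delta)=\sum_{t=1}^n\{e_t^\top\delta_t-\mathsf K_t(\delta_t)\}.
\]
We write $L_n(\theta,c)$ and $D_n(\theta,c)$ when $\delta_t=\eta_t(\theta,c)-\eta_t$. The estimator maximizes $L_n$.

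Let $k_n=\log n+\max_{0\le t\le n}\log^+|X_t|$. By the Borel--Cantelli lemma, $k_n=o(n)$ a.s., and $k_n=O(\log n)$ a.s.\ under any polynomial moment. The first lemma adapts a standard prior mass argument; see Zhang (2006).

\begin{lem}\label{l1}
Eventually, $L_n(\theta,c)\le Ck_n-C^{-1}D_n(\theta,c)$ for all $(\theta,c)\in\mathcal B_n$.
\end{lem}
\begin{proof}
For fixed $(\theta,c)$, the process $M_n=\exp(L_n/2+\sum_{t\le n}\mathsf h_t^2)$ is a supermartingale, because $(1-x)e^x\le1$. By Markov's inequality and the Borel--Cantelli lemma, $\int_{\mathcal B_n}M_n\,d\mathsf m_n\le n^2$ eventually.

Since $|\beta_k|\le1$, the derivatives of $\eta_t(\theta,c)$, $t\le n$, are bounded on $\mathcal B_n$ by $Cn^2(\log n+\max_{t\le n}|X_t|)$. Hence $L_n$ and $\log M_n$ are $e^{Ck_n}$-Lipschitz there. A ball of radius $e^{-Ck_n}$ centred in $\mathcal B_n$ has mass at least $e^{-C'k_n}$. So $\sup M_n\le n^2e^{1+C'k_n}$, and \eqref{kl} finishes the proof.
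\end{proof}

\begin{lem}\label{l2}
There are random matrices $Q_n\to Q$ a.s.\ such that $D_n(\delta)\ge n\Delta\theta^\top Q_n\Delta\theta$ for all $\theta\in\Theta$ and all solutions $\delta$ of \eqref{diff}. Moreover $\Delta\theta^\top Q\Delta\theta>0$ for $\theta\in\Theta\setminus\{\theta_0\}$. If $\theta_0$ is inner, then eventually $n|\Delta\theta|^2\le CD_n(\delta)$ for all such $\theta$ and $\delta$.
\end{lem}
\begin{proof}
By \eqref{diff}, $\varphi(H_t\Delta\theta)\le2\varphi(\delta_{t+1})+2\varphi(\delta_t)$. Since $\varphi(x)\ge|x|^2/(1+|x|^2)$, we can take
\[
Q_n=\frac1{4n}\sum_{t=1}^{n-1}\frac{\min(\up_t,\up_{t+1})\,H_t^\top H_t}{1+\mathrm{diam}(\Theta)^2|H_t|^2}.
\]
The summands are bounded, so the ergodic theorem applies. Positivity follows from ID. If $\theta_0$ is inner, the cone generated by $\Theta-\theta_0$ is the tangent cone of $\mathcal S$ at $\theta_0$. It is closed, so $Q$ has a positive minimum on its unit vectors.
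\end{proof}

Eventually $\eta_0\in\mathcal C_n$, and then $\max L_n\ge L_n(\theta_0,\eta_0)=0$. If $\theta_0$ has no unit root and $c$ is fixed, $L_n(\theta_0,c)$ is a.s.\ bounded. In both cases Lemma \ref{l1} gives
\begin{equation}\label{crude}
D_n(\hat\theta_n,\hat c_n)=O(k_n)\quad\text{a.s.}
\end{equation}
Lemma \ref{l2} now proves Parts 1 and 2.

For the limit laws, assume that $\E|X_0|^2<\infty$ and that $\theta_0$ has at most one unit root, with index $j$. Call the other indices \emph{stable}. If there is no unit root, omit every reference to $j$ below. For $\theta$ near $\theta_0$ and stable $k$, put
\[
\eta^*_{k,t}(\theta)=\sum_{i\ge0}\beta_k^i(\omega_k+\lambda^\top R_{t-1-i}).
\]
Put $\eta^*_{j,t}=\eta_{j,t}(\theta,c)$, $\delta^*=\eta^*-\eta$ and $L_n^*(\theta,c_j)=L_n(\delta^*)$. The sequence $\delta^*$ solves \eqref{diff}. Let $r_n=\log n/\sqrt n$ and
\[
\mathcal U_n=\{(\theta,c_j):\theta\in\Theta,\ |\Delta\theta|\le r_n,\ |c_j-\eta_{j,0}|\le n^{-1/6}\}.
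\]

\begin{lem}\label{l3}
The following hold uniformly for $|\Delta\theta|\le r_n$ and $c\in\mathcal C_n$.
\begin{enumerate}
\item[(a)] For stable $k$, the remainder $\mathsf r_t=\delta^*_{k,t}-\nabla\eta^*_{k,t}(\theta_0)^\top\Delta\theta$ satisfies $|\sum_{t\le n}e_{k,t}\mathsf r_t|+\sum_{t\le n}\mathsf r_t^2=o_\P(1)$.
\item[(b)] $D_n(\delta^*)\le2D_n(\theta,c)+O_\P(\log n)$.
\item[(c)] On $\mathcal U_n$, $L_n=L_n^*+\Gamma_n+o_\P(1)$, where $\Gamma_n$ depends on $(\theta,c)$ only through the stable coordinates of $c$.
\end{enumerate}
\end{lem}
\begin{proof}
Near $\theta_0$, the stable filters and their first three derivatives have stationary square integrable envelopes. Expand to third order. The second-order term of $\sum e_{k,t}\mathsf r_t$ has martingale coefficients and is $O_\P(\sqrt n\,r_n^2)$. The third-order term is $O_\P(nr_n^3)$, and $\sum\mathsf r_t^2=O_\P(nr_n^4)$. This proves (a).

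For some $\varrho_2<1$, $|\eta_t(\theta,c)-\eta_t^*|\le O_\P(\log n)\varrho_2^t$ uniformly in $t$. This proves (b). It also shows that the terms $t>\log^2n$ contribute $o_\P(1)$ to $L_n-L_n^*$.

In each of $L_n$ and $L_n^*$, the sum of the terms $t\le\log^2n$ is Lipschitz in $(\theta,c_j)$ with constant $O_\P(\log^Cn)$. Replacing $(\theta,c_j)$ by $(\theta_0,\eta_{j,0})$ in these sums costs $o_\P(1)$ on $\mathcal U_n$. The sum from $L_n^*$ then vanishes, and the sum from $L_n$ defines $\Gamma_n$.
\end{proof}

By (c), if $(\hat\theta_n,\hat c_j)$ lies in $\mathcal U_n$, it maximizes $L_n^*$ there up to $o_\P(1)$.

We also use the usual argmax argument. Suppose that random functions converge weakly, uniformly on compact sets, and that their $o_\P(1)$-maximizers are tight. Then every joint subsequential limit consists of the limit function and one of its maximizers.

In Part 3, the estimator lies in $\mathcal U_n$ by Part 2. Lemmas \ref{l2} and \ref{l3} and \eqref{kl} give, at the estimator,
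\[
-o_\P(1)\le L_n^*\le O_\P(1)\sqrt n|\Delta\theta|-C^{-1}n|\Delta\theta|^2+o_\P(1).
\]
So $\sqrt n\Delta\theta$ is tight. The third derivatives of $\psi$ are bounded and $\max_{t\le n}|\dot\eta_t|=o_\P(\sqrt n)$. Hence, uniformly on compact sets,
\[
L_n^*(\theta_0+h/\sqrt n)=h^\top n^{-1/2}\sum_{t\le n}\dot\eta_t^\top e_t-\tfrac12h^\top Jh+o_\P(1).
\]
If $h^\top Jh=0$, then $\dot\eta_th\equiv0$. Thus $H_th=\dot\eta_{t+1}h-\mathrm{diag}(\beta^0)\dot\eta_th=0$, and $h=0$ by ID. The martingale central limit theorem and the argmax argument complete the proof.\qed

\subsection*{Proof of Proposition \ref{p3}}

Write $\tilde v_t=\sigma^tv_t$ and $\tilde e_t=\sigma^te_{j,t}$. Define $f_t$ by
\begin{equation}\label{split}
\delta^*_{j,t}=s\eta_{j,t}+\mu+\sigma^tf_t .
\end{equation}
Subtracting $1+s$ times the true recursion from the fitted one gives $f_{t+1}=\rho f_t+a+b^\top\tilde v_t$. Therefore
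\begin{equation}\label{f}
f_t=\rho^tf_0+a\sum_{k=1}^t\rho^{k-1}+b^\top U_t(\rho),\qquad U_t(\rho)=\sum_{k=1}^t\rho^{k-1}\tilde v_{t-k}.
\end{equation}
Let $m=\min\{n,1/(1-\rho)\}$ be the memory length of the fitted filter. After establishing \eqref{fclt}, we bound the score from above and the information from below, uniformly in $m$. Comparing the two bounds forces $m$ to be of order $n$.

\begin{lem}\label{l4}
The convergence \eqref{fclt} holds, and $(\BB,\WW)$ has a nonsingular covariance matrix. The autocovariances of $v_t$ are summable, and $\E\max_{k\le l}|\sum_{0\le i<k}\tilde v_{t+i}|^2\le Cl$.
\end{lem}
\begin{proof}
Write $v_t=v(Z_t)$. By \eqref{mix}, the autocovariances are summable and $\hat v=\sum_{i\ge0}\sigma^i\mathsf P^iv$ belongs to $L^2(\varpi)$. With the martingale differences $\varepsilon_t=\hat v(Z_t)-\mathsf P\hat v(Z_{t-1})$,
\begin{equation}\label{gordin}
\tilde v_t=\sigma^t\varepsilon_t+\sigma^t\mathsf P\hat v(Z_{t-1})-\sigma^{t+1}\mathsf P\hat v(Z_t).
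\end{equation}
Doob's inequality gives the maximal bound, and the martingale invariance principle gives \eqref{fclt}. Here we use that $Z$ is mixing, so that ergodic averages along even and odd times have the same limit.

Suppose that $z^\top\varepsilon_t+\vartheta e_{j,t}=0$ a.s., where $z\in\R^q$ and $\vartheta\in\R$. Take $T=K+2$. By \eqref{gordin}, $S=\sum_{t=1}^T(z^\top\tilde v_t+\vartheta\tilde e_t)$ is a.s.\ a function of $(Z_0,Z_T)$. Fix a typical $Z_0$. The inputs have a positive density and $S$ is continuous in them. So $S$ is unchanged, for all inputs, by any fixed translation of the $X_t$ and replacement of the $Y_t$ that preserves $Z_T$.

Let $p(x)=\sum_ip_ix^i=\prod_k(1-\beta^0_kx)$. Add $\tau p_{t-1}\gamma^0/|\gamma^0|^2$ to $X_t$ for $1\le t\le K+1$. This adds $\tau w_t$ to $\eta_t$, where $w_{k,t}$ is the coefficient of $x^{t-2}$ in $p(x)/(1-\beta_k^0x)$. Thus $w_2=\iota$, and $Z_T$ is preserved. Since $p(\sigma)=0$, invariance of $S$ means that
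\[
\tau z_q\prod_{k\ne j}(1-\sigma\beta^0_k)=\vartheta\sum_{t=2}^{K+1}\sigma^t\{\partial_j\psi(\eta_t+\tau w_t)-\partial_j\psi(\eta_t)\}.
\]
The right side is bounded in $\tau$, so $z_q=0$. Next choose $X_2,\dots,X_K$ so that all coordinates of $\eta_3,\dots,\eta_{K+1}$ tend to $+\infty$. We obtain $\vartheta\{\partial_j\psi(\eta_2+\tau\iota)-\partial_j\psi(\eta_2)\}=0$. As $\tau\to\infty$ the bracket tends to $1-\partial_j\psi(\eta_2)>0$, so $\vartheta=0$.

Finally, change $(X_1,Y_1)$ while keeping $\lambda^{0\top}R_1$ fixed. Since $\gamma^0\ne0$, the resulting changes of $R_1$ span $(\lambda^0)^\perp$. Hence $z=0$.
\end{proof}

\begin{lem}\label{l5}
With sums over $1\le t\le n$, each of
\[
\frac{(\sum|U_t(\rho)|^2)^{1/2}}{\sqrt{nm}},\quad
\frac{|\sum\tilde e_tU_t(\rho)|}{\sqrt{nm}},\quad
\frac{|\sum\tilde e_t\sum_{k\le t}\rho^{k-1}|}{\sqrt n\,m},\quad
\frac{|\sum\rho^t\tilde e_t|}{\sqrt m}
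\]
is at most $O_\P(1)(n/m)^{1/8}$, uniformly in $\rho\in[0,1]$.
\end{lem}
\begin{proof}
Let $y_1,\dots,y_n$ be random vectors with $\E|\sum_{k\le l}y_k|\le Cl^p$, where $p\in\{1/2,1\}$. Put $w_l=(1-\rho)\rho^{l-1}$ for $l<n$ and $w_n=\rho^{n-1}$. Then
\[
\sum_{k\le n}\rho^{k-1}y_k=\sum_{l\le n}w_l\sum_{k\le l}y_k .
\]
With $r=p-1/8$, we have $w_l\le Cm^rl^{-1-r}$ for $l<n$ and $w_n\le C(m/n)^r$. For $m<n$ this follows from $\rho^{l-1}\le e^{-(l-1)/m}$. For $m=n$ it follows from $1-\rho\le1/n$. Consequently
\[
\E\sup_\rho m^{-r}\Big|\sum_{k\le n}\rho^{k-1}y_k\Big|\le C\sum_{l<n}l^{-7/8}+Cn^{1/8}\le Cn^{1/8}.
\]
Apply this with $y_k$ equal, in turn, to
\[
\big(n^{-1/2}\tilde v_{t-k}\mathbf 1\{k\le t\}\big)_{t\le n},\qquad n^{-1/2}\sum_{t=k}^n\tilde e_t\tilde v_{t-k},\qquad n^{-1/2}\sum_{t=k}^n\tilde e_t,\qquad\tilde e_k .
\]
Lemma \ref{l4} and the orthogonality of martingale differences give $p=\frac12,\frac12,1,\frac12$ respectively.
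\end{proof}

\begin{lem}\label{l6}
Uniformly for $|\Delta\theta|\le r_n$ and all $c_j$, we have $n\min(m^2a^2+m|b|^2,1)\le O_\P(1)D_n(f)$.
\end{lem}
\begin{proof}
Put $S_{t,k}=\sum_{0\le i<k}\tilde v_{t+i}$ and $\Psi_{t,l}=(1,S_{t,l}/\sqrt l)$. Let $I_{t,l}$ be the indicator of
\[
\min(\up_t,\up_{t+l})\ge1/M,\qquad\max_{k\le l}|S_{t,k}|\le M\sqrt l .
\]
By Lemma \ref{l4} and \eqref{gordin}, $\Psi_{t,l}$ converges in law, with its second moments, to $(1,\WW(1))$ as $l\to\infty$. So $|\Psi_{t,l}|^2$ is uniformly integrable. Also $\P(I_{t,l}=0)\to0$ as $M\to\infty$, uniformly in $t$ and $l$. We can thus fix $M$, $l_0$ and $\epsilon_1>0$ such that $\E I_{t,l}\Psi_{t,l}\Psi_{t,l}^\top\succeq4\epsilon_1\mathrm{Id}$ for all $t$ and all $l\ge l_0$.

These matrices are bounded functions of $Z_t,\dots,Z_{t+l}$. By summable mixing, the entries of their sum over $1\le t\le n/2$ have variance at most $Cnl$. Chebyshev's inequality shows that
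\begin{equation}\label{gram}
\sum_{t\le n/2}I_{t,l}\Psi_{t,l}\Psi_{t,l}^\top\succeq\epsilon_1n\,\mathrm{Id}
\end{equation}
fails with probability at most $Cl/n$. Fix a small $\tau\in(0,1/2)$. With probability at least $1-C\tau$, \eqref{gram} holds for all powers of two $l\in[l_0,\tau n]$. We work on this event.

Given $\theta$, choose the power of two $l\in(\tau m/2,\tau m]$. Since $m\ge1/r_n$, we have $l\ge l_0$ for large $n$. Put $w=(la,\sqrt l\,b)$ and
\[
y_t=f_{t+l}-\rho^lf_t=\sum_{0\le i<l}\rho^{l-1-i}(a+b^\top\tilde v_{t+i}).
\]
The numbers $1-\rho^{l-1-i}$ decrease in $i$ and lie in $[0,\tau]$. Summation by parts gives $|y_t-w^\top\Psi_{t,l}|\le\tau(1+M)|w|$ when $I_{t,l}=1$. For small $\tau$, \eqref{gram} therefore yields $\sum_{t\le n/2}I_{t,l}y_t^2\ge\epsilon_1n|w|^2/4$. Since $I_{t,l}|y_t|\le2(1+M)|w|$,
\[
C^{-1}n\varphi(w)\le\sum_{t\le n/2}I_{t,l}\varphi(y_t)\le4MD_n(f).
\]
Finally, $|w|^2\ge\tau^2(m^2a^2+m|b|^2)/4$, and $\tau$ can be taken arbitrarily small.
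\end{proof}

\paragraph{Tightness of the global estimator}
The bounds above are uniform in the parameter, so we may evaluate them at the estimator. Put $D=D_n(\delta^*)$. By Proposition \ref{p2}, $|\Delta\theta|\le r_n$ eventually. By \eqref{crude} and Lemmas \ref{l2} and \ref{l3},
\begin{equation}\label{t0}
D=O_\P(\log n),\qquad n|\Delta\theta|^2\le CD .
\end{equation}
Since $|s|+|\mu|\le C|\Delta\theta|$, \eqref{split} gives $D_n(f)\le O_\P(1)D$. As $D=o_\P(n)$, the truncation in Lemma \ref{l6} is inactive with probability tending to one. Also $|b|\ge1/(2m)$ when $m<n$. Hence
\begin{equation}\label{t1}
nm^2a^2+nm|b|^2\le O_\P(1)D,\qquad n/m\le1+O_\P(1)D .
\end{equation}
For $t\le m$ we have $\rho^t\ge1/4$. Since $m\ge1/r_n\to\infty$, the ergodic theorem gives $\sum_{t\le m}\up_t\ge m/C$. By \eqref{f}, \eqref{t1} and Lemma \ref{l5},
\begin{equation}\label{t2}
m\varphi(f_0)\le C\Big\{D_n(f)+nm^2a^2+|b|^2\sum_{t\le n}|U_t(\rho)|^2\Big\}\le O_\P(1)(n/m)^{1/4}D .
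\end{equation}
With \eqref{t0} and $m\ge1/r_n$, this gives $f_0=O_\P(n^{-3/16}\log^2n)$. Thus $(\hat\theta_n,\hat c_j)\in\mathcal U_n$ with probability tending to one, and $L_n^*\ge-o_\P(1)$ at the estimator.

By \eqref{f}, Lemma \ref{l5}, \eqref{t1} and \eqref{t2},
\[
\Big|\sum_{t\le n}\tilde e_tf_t\Big|\le O_\P(1)\Big(\frac nm\Big)^{1/8}\big(\sqrt m|f_0|+\sqrt n\,m|a|+\sqrt{nm}|b|\big)\le O_\P(1)\Big(\frac nm\Big)^{1/4}\sqrt D .
\]
The rest of $\sum e_t^\top\delta_t^*$ is $O_\P(1)\sqrt n|\Delta\theta|+o_\P(1)$, by \eqref{split} and Lemma \ref{l3}(a). Combining these bounds with \eqref{kl}, \eqref{t0} and \eqref{t1} gives
\[
-o_\P(1)\le L_n^*\le O_\P(1)(1+D)^{3/4}-C^{-1}D .
\]
Hence $D=O_\P(1)$, and then $n/m=O_\P(1)$. By \eqref{t0}--\eqref{t2}, $(\sqrt n\,\hat g,\sqrt n\,\hat f_0,n^{3/2}\hat a,n\hat b)$ is tight. The same proof applies to the estimator restricted to $\beta_j=\sigma$, because its parameter set also eventually contains $(\theta_0,\eta_0)$.

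\paragraph{The local limit}
Let $h=(\sqrt n\,g,\sqrt nf_0,n^{3/2}a,nb)$ range over a compact subset of $\mathcal H$. The corresponding parameters lie in $\mathcal U_n$ with probability tending to one, and $n(1-\rho)=\kappa+o(1)$. Since $\zeta=O(1/n)$,
\[
\delta_t^*=n^{-1/2}A_t\mathsf g+\sigma^tf_t\iota_j
\]
up to a remainder that is negligible in the sense of Lemma \ref{l3}(a). Summation by parts in \eqref{f}, together with \eqref{fclt}, gives $\sqrt nf_{\lfloor nu\rfloor}\Rightarrow F_h(u)$ uniformly in $(u,h)$.

If adapted integrands and martingale integrators converge jointly to continuous limits, and the integrators are bounded in $L^2$, then the stochastic integrals converge jointly with them (Kurtz and Protter, 1991, Theorem 2.2). As $f_t$ is predictable, $\sum\tilde e_tf_t\Rightarrow\int F_h\,d\BB$ for finitely many $h$ at a time.

At fixed $\rho$, this sum is linear in $(\mathsf x,\mathsf y,\mathsf z)$. Its coefficients are Lipschitz in $L^2$ as functions of the scalar $n(1-\rho)$. This follows from martingale orthogonality, summable autocovariances and $|\rho^k-\rho'^k|\le n|\rho-\rho'|$ for $k\le n$. Kolmogorov's criterion makes the convergence uniform in $h$.

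Next, $\max_t|\delta^*_t|=o_\P(1)$ and $\sum|\delta_t^*|^2=O_\P(1)$. So $\sum\mathsf K_t(\delta_t^*)=\frac12\sum\delta_t^{*\top}V_t\delta^*_t+o_\P(1)$. Divided by $n$, the partial sums up to $nu$ of $A_t^\top V_tA_t$, $\sigma^tA_t^\top V_t\iota_j$ and $\iota_j^\top V_t\iota_j$ converge to $uJ_1$, $u\chi$ and $u\nu$. Approximating $\sqrt nf_{\lfloor nu\rfloor}$ uniformly by step functions identifies the quadratic term. We conclude that $L_n^*\Rightarrow\LL$ uniformly on compact sets.

By the argmax argument, $\LL$ a.s.\ attains its maxima on $\mathcal H$ and on $\{\kappa=0\}$. Part 3 follows, because $\max\Gamma_n$ cancels in the difference of the two maximized likelihoods.

\paragraph{Uniqueness of the maximizer}
The argument is in the spirit of Kim and Pollard (1990, Lemma 2.6). By Lemma \ref{l4}, $\BB$ is a linear function of $\WW$ plus a nondegenerate Brownian motion $\BB^\perp$ independent of $\WW$. Fix a rational $u\in(0,1)$ and put
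\[
\Xi=\BB^\perp(u)-u\BB^\perp(1),\qquad\Lambda(r)=\frac{\min(r,u)-ru}{u(1-u)} .
\]
Computing covariances shows that $\Xi$ is independent of $(\GG(1),\WW,\BB-\Xi\Lambda)$. Given this triple, $\LL(h)$ is affine in $\Xi$ with slope $\int F_h\,d\Lambda$. So $\max\LL$ is a finite convex function of $\Xi$, and the slope at any maximizer is a subgradient. A convex function is differentiable almost everywhere, so a.s.\ all maximizers have the same slope.

This holds for all rational $u$. Hence, for two maximizers $h$ and $h'$, the difference $F_h-F_{h'}$ is a constant $\vartheta$. Its quadratic variation is zero, so $\mathsf z=\mathsf z'$. On the segment from $h$ to $h'$, the function $\LL$ is therefore quadratic, with second derivative
\begin{equation}\label{pd}
-\frac12\sum_{p=0}^1\E\big|V_0^{1/2}\{A_0(\mathsf g-\mathsf g')+\sigma^p\vartheta\iota_j\}\big|^2 .
\end{equation}
This is negative unless $(\mathsf g-\mathsf g',\vartheta)=0$. Indeed, suppose it vanishes. Since $\eta_{j,0}$ is not constant, coordinate $j$ shows that $\vartheta$ and the components $s$ and $\mu$ of $\mathsf g-\mathsf g'$ are zero. For $k\ne j$, the recursion satisfied by $A_t$ then gives $\Delta\omega_k+\Delta\beta_k\eta_{k,0}=0$ for the remaining components, so they are zero too.

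Thus $\mathsf g=\mathsf g'$ and $F_h=F_{h'}$, which implies $h=h'$. The convergence in Part 1 follows.

\paragraph{The rate is exact}
Take $h_1=(0,0,0,-\iota_q)$, so that $F_{h_1}(u)=-\WW_q(u)-\int_0^uF_{h_1}$. This function is not in the span of $1$, $u$ and the coordinates of $\WW$. Otherwise, comparing quadratic variations would make $\int_0^uF_{h_1}$ affine and $F_{h_1}$ constant, which is false.

Let $F^\perp\ne0$ be its component orthogonal to that span in $L^2[0,1]$. Given $\WW$, the variable $\int F^\perp d\BB^\perp$ is a nondegenerate Gaussian. It is independent of $\GG(1)$ and of the integrals of $1$, $u$ and $\WW$ against $\BB^\perp$. Those variables determine both $\max_{\kappa=0}\LL$ and $\LL(h_1)-\int F^\perp d\BB^\perp$. Hence $\LL(h_1)>\max_{\kappa=0}\LL$ with positive probability, and $\P(\kappa^*>0)>0$.

\paragraph{The Gaussian component}
The argument following \eqref{pd} shows that $J_1-\chi\chi^\top/\nu$ is positive definite. If $\sigma=-1$, then $\chi=0$ and $\mathsf g^*=J_1^{-1}\GG(1)$.

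If $\sigma=1$, replacing $(\mathsf x,\mathsf y)$ by $(\mathsf x+\vartheta,\mathsf y+\kappa\vartheta)$ adds $\vartheta$ to $F_h$. The first-order conditions in $\mathsf g$ and $\vartheta$ are
\[
J_1\mathsf g^*+\chi\int F_{h^*}\,du=\GG(1),\qquad\chi^\top\mathsf g^*+\nu\int F_{h^*}\,du=\BB(1).
\]
In both cases $(J_1-\chi\chi^\top/\nu)\mathsf g^*=\GG(1)-\chi\BB(1)/\nu$. The right side is centred Gaussian with covariance $J_1-\chi\chi^\top/\nu$. Finally, $\hat\theta_n-\theta_0$ is an injective linear function of $\hat g$ plus $O_\P(1/n)$. This proves Part 2.\qed

\subsection*{Proof of Proposition \ref{p4}}

The test is unchanged if $\ell_n$ is replaced by $L_n$. For each $(\theta,c)$, $e^{L_n}$ is a martingale with mean one, so $\E\int_{\mathcal B_n}e^{L_n}d\mathsf m_n=1$. Under $H_0$, the maximum of $e^{L_n}$ over $\Theta_1\times\mathcal C_n$ is at least one on $\{\eta_0\in\mathcal C_n\}$. Markov's inequality gives the level.

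Under the alternative, the Lipschitz and mass bounds in the proof of Lemma \ref{l1}, applied at $(\theta_0,\eta_0)$, give $\int_{\mathcal B_n}e^{L_n}d\mathsf m_n\ge e^{-Ck_n}$ eventually. The compact set $\Theta_1$ does not contain $\theta_0$. So Lemmas \ref{l1} and \ref{l2} give $\max_{\Theta_1\times\mathcal C_n}L_n\le Ck_n-n/C$ eventually. Since $k_n=o(n)$, the test eventually rejects.\qed

\end{document}
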